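# The Worst-Case Price of Reaching a Counterfactual Distribution through a Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that accepts one group less often than another can be repaired by transporting that group's inputs to a *counterfactual distribution*. The optimal plan solves a linear program that reads the classifier on the whole input space. In this paper, we ask how much more a preprocessor must pay when it can afford only $q$ queries. For $d$ uniform binary features and $d\le q\le 2^{d^{0.3}}$, we construct a metric cost under which any preprocessor that closes a fixed part of the gap pays $\Omega\big(\sqrt{d/(\log d\,\log^3 q)}\big)$ times the optimum on some classifier. We then show that the exponent $1/2$ is optimal. For every metric and every known distribution on $2^d$ points, $O(d^2)$ queries reach a reweighting with weights in $[1/2,3/2]$, up to a fixed total variation error, at $O(\sqrt d)$ times any given upper bound on the optimum. Finally, when the cost is the number of changed features and the features may be dependent, we show that quasi-polynomially many queries cannot guarantee a polylogarithmic factor.

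## 1. Introduction

A fixed classifier can treat two groups differently simply because their inputs have different distributions. Wang, Ustun and Calmon (2018; 2019) turn this observation into a way to repair a model without retraining it. They reweight the minority distribution until the disparity vanishes, and then use optimal transport, with a cost chosen by the user, to move each applicant to the reweighted distribution.

Their method is meant for models that are available only as black boxes. The transport step is hard to carry out in this setting, for two reasons:

- With $d$ binary features, the transport program has a constraint for each of $2^d$ inputs, and each constraint needs a value of the classifier.
- A plan computed on a sample says nothing about inputs outside it, and in high dimension these include almost all new applicants.

In this paper, we determine how far this step can be improved. A preprocessor may query the classifier adaptively after it sees the applicant. We compare its cost to the value of the transport program, and call the ratio its *overhead*.

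Our main contributions are:

1. We construct a metric, depending on $q$, that forces overhead $d^{1/2-o(1)}$ whenever $q\le 2^{d^{o(1)}}$ (Proposition 1). The preprocessor knows the input distribution and the metric, has unlimited computation, and only has to raise the acceptance rate by a constant.

2. We give a preprocessor with overhead $O(\sqrt d)$ and $O(d^2)$ queries for every metric (Proposition 2). It needs the input distribution, bounded weights and an upper bound on the optimal cost, and it matches the target approximately. The two results determine the worst-case overhead of polynomially many queries up to logarithmic factors (Corollary 1).

3. We prove a lower bound of $2^{\Omega(\sqrt{\log d}/\log\log q)}$ for the Hamming cost with dependent features (Proposition 3).

The closest work is that of Etesami et al. (2020) and Beigi et al. (2025). They give polynomial-query transport from product distributions, with cost bounded by concentration and entropy inequalities or by the Knothe–Rosenblatt coupling. We compare with the optimum of the instance. To our knowledge, neither a superpolynomial lower bound nor an $O(\sqrt d)$ guarantee for general metrics was known for this problem. Section 5 discusses related work further, and the proofs are in the Appendix.

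## 2. Framework

In this section, we define the target distribution and the query model.

### Preliminaries

Let $\mathcal X$ be a finite input space with a metric $\mathsf{cost}$, and let $h:\mathcal X\to\{0,1\}$ be a classifier. Minority inputs have distribution $P_0$ and acceptance rate $p_0=\mathbb E_{P_0}h$. The majority group enters only through its acceptance rate, a known constant $p_1\in(0.51,1]$. We write $W(P,Q)$ for the least expected cost of a coupling of $P$ and $Q$.

### Counterfactual Distributions

We study parity of acceptance rates, which is the Distribution Alignment metric of Wang et al. (2018) with $\lambda=0$. Its influence function depends on $x$ only through $h(x)$, and so do the weights produced by their descent procedure. Exactly one such reweighting closes the gap:

$$Q_h(x)=P_0(x)\left(\frac{p_1}{p_0}\,h(x)+\frac{1-p_1}{1-p_0}\,(1-h(x))\right).\tag{1}$$

The value of their transport program is then $W(P_0,Q_h)$.

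**Definition 1.** A classifier is *$B$-repairable* if $p_0\in[0.49,0.51]$ and $W(P_0,Q_h)\le B$.

### Black-Box Preprocessors

**Definition 2.** A *$q$-query preprocessor* is a randomized algorithm that receives $X\sim P_0$, makes at most $q$ adaptive queries to $h$, and returns $\widetilde X\in\mathcal X$. It may depend arbitrarily on $P_0$, $\mathsf{cost}$, $p_1$ and $B$.

Queries made during an earlier audit count toward $q$. Throughout, we fix an improvement $\zeta\in(0,1/3)$.

**Definition 3.** A preprocessor has *overhead $R$ at budget $B$* if, for every $B$-repairable $h$,

$$\Pr\big(h(\widetilde X)=1\big)\ge p_0+\zeta\qquad\text{and}\qquad \mathbb E\,\mathsf{cost}(X,\widetilde X)\le RB.$$

The output need not resemble $Q_h$, so a different choice of counterfactual distribution does not avoid a lower bound on overhead.

## 3. Methodology

In this section, we first describe the hard instance. We then present a preprocessor that nearly matches it.

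### Hiding a Transport Plan

The usual way to defeat a query algorithm is to hide a small set. That does not suffice here, because $Q_h$ has bounded density and the accepted set covers half of the population. We instead hide which accepted points are cheap to reach from a given rejected point.

Each input encodes a unit vector. A public list of directions is divided into groups, each with one *target* and many *sources*. The cost records only the largest inner product within each group, so a reflection that exchanges a source with its target is almost free. The classifier secretly selects a small fraction of the groups and accepts the spherical caps around their targets.

A typical applicant lies in the source caps of many selected groups, which makes transport cheap. But source caps leave no trace on the classifier, and one query tests only $O(d)$ of the applicant's candidate groups.

**Proposition 1.** *There is $c=c(\zeta)>0$ such that the following holds for all large $d$ and all $d\le q\le 2^{d^{0.3}}$. Let $P_0$ be uniform on $\{0,1\}^d$. There are a metric cost and a budget $B$ at which every $q$-query preprocessor has overhead at least*

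$$c\,\sqrt{\frac{d}{\log d\,\log^3 q}}.$$

### A Matching Preprocessor

The upper bound applies to any bounded reweighting of $P_0$, whichever fairness metric produced it. It also allows the weights to be estimated.

**Proposition 2.** *Let $\mathsf{cost}$ be any metric, and let $P_0$ have Shannon entropy $H>0$ in nats. Fix $\epsilon>0$, $\alpha\in(0,1/2]$ and $B>0$, and put $t=\lceil H/\epsilon^2\rceil$. There is a preprocessor, making at most $t(2t+1)$ queries to a function $f:\mathcal X\to[-1,1]$, such that*

$$\mathbb E\,\mathsf{cost}(X,\widetilde X)\le 5B\sqrt t .$$

*Moreover, for every distribution $Q=(1+\alpha f^*)P_0$ with $|f^*|\le1$ and $W(P_0,Q)\le B$,*

$$\mathrm{TV}\big(\mathrm{law}(\widetilde X),Q\big)\le\alpha\big(\epsilon+\mathbb E_{P_0}|f-f^*|\big).$$

The preprocessor is Algorithm 1. It uses a reversible Markov chain, chosen before any query, that averages out *every* cheaply transportable $f^*$ within time $t$. The applicant then climbs a potential estimated by running this chain. The potential has Dirichlet energy at most $t$, which is why the cost grows only as $\sqrt t$.

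> **Algorithm 1** Black-Box Transport
>
> **Input:** applicant $x$; symmetric weights $\omega$ from Appendix A.3.
>
> **Estimator:** To compute $\hat u(x)$, run the continuous-time chain with jump rates $\omega(y,z)/P_0(y)$ from $x$, for a random time with density $\frac2t(1-\frac st)$ on $[0,t]$. Query $\frac t2 f$ at the endpoint. Average $t$ independent runs.
>
> **for** $j=0,\dots,t-1$:
> 1. Propose $y$ with probability $\omega(x,y)/P_0(x)$. With the remaining probability, skip this round.
> 2. Compute fresh, independent estimates $\hat u(x)$ and $\hat u(y)$.
> 3. Set $x\leftarrow y$ with probability $\dfrac{\alpha\,(\hat u(y)-\hat u(x))_+}{t+\alpha jf(x)}$.
>
> **return** $x$

## 4. Use Cases and Demonstrations

In this section, we consider a user who may choose any metric, and a user who counts changed features.

### 4.1 Repair under a User-Specified Metric

Take $p_1=0.7$ and $\zeta=0.1$, so that about half of the gap must be closed. Let $R^*(d,q)$ be the best overhead attainable with $q$ queries, in the worst case over spaces with at most $2^d$ points, distributions $P_0$, metrics and budgets.

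**Corollary 1.** *There are $c,C>0$ such that, for all large $d$ and $Cd^2\le q\le2^{d^{0.3}}$,*

$$c\,\sqrt{\frac{d}{\log d\,\log^3q}}\ \le\ R^*(d,q)\ \le\ C\sqrt d .$$

Thus, raising the number of queries from $O(d^2)$ to any quasi-polynomial improves the worst case by at most a polylogarithmic factor.

### 4.2 Counting Changed Features

The metric in Proposition 1 is built for the purpose. A weaker obstruction holds for the Hamming cost.

**Proposition 3.** *There is $c=c(\zeta)>0$ such that the following holds for all large $d$. There are a linear subspace $\mathcal X\subseteq\mathbb F_2^d$ and a budget $B$ such that, with $P_0$ uniform on $\mathcal X$ and the Hamming cost, every $q$-query preprocessor with $q\ge d$ has overhead at least*

$$c\cdot2^{\,c\sqrt{\log d}/\log\log q}.$$

Here the inputs are low-degree polynomials and the classifier thresholds a Gaussian score. The bound holds even if queries reveal the score. The key step shows that $q$ adaptive queries can exploit no more moves than exist for polynomials in $O(\log q)$ variables.

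## 5. Discussion and Related Work

We now place the results among earlier work and state what they leave open.

### Related Work

*Query Lower Bounds:* Etesami et al. (2020) prove exponential lower bounds for algorithms that are non-adaptive or that query only near the input. Głuch and Urbanke (2021) and Garg et al. (2020) study the hardness of finding adversarial examples, where the benchmark attack need not produce a prescribed distribution of bounded density. Azarmehr et al. (2025) prove lower bounds for optimal transport when the metric is queried. In our setting the metric is known and only the weights are hidden.

*Approximate Transport:* Random tree embeddings approximate transport costs within $O(\log|\mathcal X|)$ (Fakcharoenphol et al., 2004). Embeddings into $L_1$ cannot do better, even on the Hamming cube (Khot and Naor, 2006). Proposition 2 obtains the square root of this factor by assuming bounded weights and allowing a small error.

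*Borrowed Ideas:* The classifier in Proposition 1 is a variant of the random polytope of Nazarov (2003). Algorithm 1 is a discrete form of the flow of Dacorogna and Moser (1990). Its analysis adapts the entropy method for comparing random walks from neighboring points (see Benjamini et al., 2015). Proposition 3 uses the "short code" graph of Barak et al. (2012), and counts low-weight polynomials by the derivative argument of Kaufman et al. (2012).

### Limitations

*Computation:* Proposition 2 bounds queries only. Its chain comes from a fixed-point theorem and depends on $P_0$ and $B$.

*Specific Costs:* For the Hamming cost, a large gap remains between Propositions 2 and 3. Neither lower bound covers the Hamming cost with independent features.

### Extensions

*Larger Query Budgets:* Corollary 1 leaves open the exact power of $\log q$ in $R^*(d,q)$.

*Exact Marginals:* We do not know whether overhead close to $\sqrt d$ is always attainable when the output must follow $Q_h$ exactly.

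## Appendix A. Omitted Proofs

Asymptotic notation refers to $d\to\infty$, uniformly in $q$. Constants may depend on $\zeta$.

### A.1 Two Preliminary Facts

By (1), $Q_h-P_0=\frac{p_1-p_0}{p_0(1-p_0)}(h-p_0)P_0$. If $p_0\in[0.49,0.51]$, Kantorovich duality therefore gives

$$W(P_0,Q_h)\le3\max_{g}\mathrm{Cov}_{P_0}(g,h),\tag{2}$$

where $g$ ranges over 1-Lipschitz functions. This also holds for pseudometrics. If distances are at most $\eta$, we may assume $0\le g\le\eta$.

**Lemma 1.** *Suppose that a random classifier $h$ is $B$-repairable with probability at least $1/2$, and that every $q$-query preprocessor satisfies*

$$\Pr\big(h(X)=0,\ h(\widetilde X)=1,\ \mathsf{cost}(X,\widetilde X)<\eta\big)\le\zeta/8.\tag{3}$$

*Then every $q$-query preprocessor has overhead at least $\zeta\eta/(2B)$ at budget $B$.*

*Proof.* By Markov's inequality, the conditional probability of the event in (3) given $h$ exceeds $\zeta/2$ with probability at most $1/4$. So it is at most $\zeta/2$ for some $B$-repairable $h$. For this $h$, Definition 3 requires $\Pr(h(X)=0,h(\widetilde X)=1)\ge\zeta$. Hence the cost is at least $\eta$ with probability at least $\zeta/2$. □

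### A.2 Proof of Proposition 1

*Proof.* **Encoding.** Let $n$ be the largest integer with $n(3n)^n\le2^d$, so $n=\Theta(d/\log d)$. Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^n$. Take a $1/n$-net of at most $(3n)^n$ points, and round the masses of its Voronoi cells to multiples of $2^{-d}$ that sum to one. This gives a map $\iota:\{0,1\}^d\to\mathbb S$ and a coupling of $X\sim P_0$ with $Z\sim\sigma$ such that

$$\Pr\big(\|\iota X-Z\|>1/n\big)\le1/n.\tag{4}$$

**Parameters.** Put

$$K=n^3,\qquad \nu^{-1}=\lceil100/\zeta\rceil(q+1)(2d+3),\qquad M=4K/\nu^2,\qquad V=M(K+1),$$

$$\kappa=\frac{\ln2}{M\nu},\qquad\mu=\sqrt{\frac{8\ln V}{n}},\qquad\rho=\frac1{8n\mu},\qquad\eta=\frac{\zeta\rho}{100}.$$

Then $\ln V=O(\log q)$, $1/M\le\kappa\le1/K$, $1/n\le\mu^2$, $\rho\le\mu=o(1)$, and

$$\mu^2/\rho=8n\mu^3=O\Big(\sqrt{\log d\,\log^3q/d}\Big)=o(1).\tag{5}$$

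For a unit vector $a$, define $\theta$ by $\Pr(\langle a,Z\rangle\ge\theta)=\kappa$. The bound $\Pr(\langle a,Z\rangle\ge\mu)\le e^{-n\mu^2/2}=V^{-4}$ (Ball, 1997, Lemma 2.2) gives $0\le\theta\le\mu$.

The density of $\langle a,Z\rangle$ is proportional to $(1-s^2)^{(n-3)/2}$. On $[\theta-\rho,\theta+\rho]$, its logarithmic derivative is at most $4n\mu$ in absolute value, so it varies by a factor of at most $e$. Its integral over $[\theta,\theta+\rho]$ is at most $\kappa$. Therefore

$$\Pr\big(\langle a,Z\rangle\in J\big)\le3\kappa|J|/\rho\quad\text{for every interval }J\subseteq[\theta-\rho,\theta+\rho].\tag{6}$$

**The instance.** Draw $V$ independent directions $a_{ij}\sim\sigma$, for $i\in[M]$ and $0\le j\le K$. Define

$$\psi_i(z)=\max_{0\le j\le K}\langle a_{ij},z\rangle,\qquad \mathsf D(z,z')=\min\Big\{\eta,\ \max_i|\psi_i(z)-\psi_i(z')|\Big\}.$$

Then $\mathsf D$ is a pseudometric with $\mathsf D(z,z')\le\|z-z'\|$, and

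$$\mathsf{cost}(x,y)=\mathsf D(\iota x,\iota y)+\mathbb 1[x\ne y]/n$$

is a metric. Let $C_{ij}=\{z:\langle a_{ij},z\rangle\ge\theta\}$. Let $S$ contain each $i\in[M]$ independently with probability $\nu$. Set $h(x)=1$ exactly when $\iota x\in C_{i0}$ for some $i\in S$.

**Step 1: the optimal cost is small.** Let $\beta=(1-\ln2/n)^n=1/2+o(1)$. We show that there is a function $\Delta$ of the directions and $S$, with $\mathbb E\Delta\le C\mu^2$, such that

$$\big|\mathbb E_X\big[g(\iota X)(1-h(X)-\beta)\big]\big|\le\Delta\tag{7}$$

for every $g:\mathbb S\to[0,\eta]$ that is 1-Lipschitz for $\mathsf D$.

Split $[M]$ into $n$ equal blocks, and let $S_b$ be the part of $S$ in block $b$. Define

$$N_b=\sum_{i\in S_b}\mathbb 1_{C_{i0}},\qquad \bar N_b=\frac1K\sum_{i\in S_b}\sum_{j=1}^K\mathbb 1_{C_{ij}},\qquad e_b=\mathbb 1[N_1=\dots=N_b=0],$$

with $e_0=1$. Put $G_b=\int g\,e_b\,d\sigma$. Since $e_{b-1}-e_b=e_{b-1}\min(N_b,1)$,

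$$\Big|G_b-\Big(1-\frac{\ln2}n\Big)G_{b-1}\Big|\le\eta\int(N_b-1)_+\,d\sigma+\eta\int\Big|\bar N_b-\frac{\ln2}n\Big|\,d\sigma+\Big|\int g\,e_{b-1}(N_b-\bar N_b)\,d\sigma\Big|.\tag{8}$$

Fix $z$. Then $N_b(z)$ is binomial with mean $\ln2/n$, so $\mathbb E(N_b(z)-1)_+\le\mathbb E\binom{N_b(z)}2\le n^{-2}$. Also, $\bar N_b(z)$ has mean $\ln2/n$ and variance at most $\frac{M\nu}n(\kappa/K+\kappa^2)\le2n^{-4}$. Summed over $b$, the first two terms of (8) thus have expectation $O(1/n)$.

For the third term, let $R_{ij}$ be the reflection along $v=a_{i0}-a_{ij}$. It preserves $\sigma$ and exchanges $C_{i0}$ with $C_{ij}$. By a change of variables, the third term is at most

$$\frac1K\sum_{i\in S_b}\sum_{j=1}^K\int_{C_{i0}}\Big(\mathsf D(z,R_{ij}z)+\eta\,\big|e_{b-1}(z)-e_{b-1}(R_{ij}z)\big|\Big)\,d\sigma(z),\tag{9}$$

which does not depend on $g$.

Treat $z$ as one more independent draw from $\sigma$. Except with probability $2V^{-2}$, all pairwise inner products among these $V+1$ vectors are at most $\mu$ in absolute value. The exceptional event contributes at most $2\eta M\cdot2V^{-2}=O(1/n)$ to the expected sum of (9) over $b$.

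Outside the exceptional event, $\|v\|\ge1$. The reflection exchanges the inner products of $z$ with $a_{i0}$ and $a_{ij}$. For any other listed direction $a$,

$$|\langle a,R_{ij}z-z\rangle|=\frac{2|\langle z,v\rangle\langle a,v\rangle|}{\|v\|^2}\le8\mu^2.$$

Hence the integrand of (9) is at most $8\mu^2+\eta\mathbb 1_{F_b}$. Here $F_b$ is the event that $|\langle a_{i'0},z\rangle-\theta|\le8\mu^2$ for some $i'\in S_1\cup\dots\cup S_{b-1}$. Given $z$, this event is independent of block $b$. By (5) and (6), its probability is at most $M\nu\cdot48\kappa\mu^2/\rho\le48\mu^2/\rho$. The remaining contribution is therefore at most

$$M\nu\kappa\,\big(8\mu^2+48\eta\mu^2/\rho\big)\le56\mu^2.$$

Summing (8) now bounds $|G_n-\beta G_0|=|\int g\,(e_n-\beta)\,d\sigma|$, uniformly in $g$, by a quantity with expectation $O(\mu^2)$.

Finally, $1-h(X)=e_n(\iota X)$. When $\|\iota X-Z\|\le1/n$, we have $|g(\iota X)-g(Z)|\le1/n$. In that case we also have $e_n(\iota X)=e_n(Z)$, unless $|\langle a_{i0},Z\rangle-\theta|\le1/n$ for some $i\in S$. By (4) and (6), replacing $Z$ by $\iota X$ adds $O(1/n+\eta/(n\rho))=O(\mu^2)$ in expectation. This proves (7).

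**Step 2: fixing the directions.** Define the candidate groups of an input $x$ by

$$I(x)=\big\{i:\ \langle a_{ij},\iota x\rangle>\theta-\eta\ \text{ for some }j\ge1\big\}.$$

Fix $x,y\in\{0,1\}^d$. The events $\{i\in I(x),\ \iota y\in C_{i0}\}$ are independent over $i$. Each has probability at most $2K\kappa\cdot\kappa$, by (6) and the independence of $a_{i0}$ from the sources. Since $2MK\kappa^2\le1/2$, at least $2d+3$ of them occur with probability at most $2^{-2d-3}$. So, with probability at least $7/8$,

$$\#\{i\in I(x):\iota y\in C_{i0}\}\le2d+3\quad\text{for all }x,y.\tag{10}$$

With probability at least $3/4$, we also have $\mathbb E_S\Delta\le4C\mu^2$. Fix directions with both properties. This fixes the metric, and only $S$ remains random.

With probability at least $1/2$, we have $\Delta\le8C\mu^2$. Suppose this holds. Taking $g\equiv\eta$ in (7) gives $|1-p_0-\beta|\le\Delta/\eta=o(1)$, so $p_0\in[0.49,0.51]$. Combining this estimate with (7) gives $|\mathrm{Cov}(g\circ\iota,h)|\le2\Delta$.

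Every 1-Lipschitz function on $\iota(\{0,1\}^d)$ with values in $[0,\eta]$ extends to such a function on $\mathbb S$. We apply (2) to $\mathsf D$ and add at most $1/n$ for the discrete term of the cost:

$$W(P_0,Q_h)\le6\Delta+1/n\le B:=(48C+1)\mu^2.$$

Thus $h$ is $B$-repairable with probability at least $1/2$.

**Step 3: queries do not find the cheap moves.** Suppose the event in (3) occurs. Then $\iota\widetilde X\in C_{i0}$ for some $i\in S$. Since the cost is less than $\eta$, we have $\psi_i(\iota X)>\theta-\eta$. Since $h(X)=0$, there are two cases.

*Case 1: $\theta-\eta<\langle a_{i0},\iota X\rangle<\theta$.* By (4) and (6), some $i\in S$ satisfies this with probability at most $1/n+3(\eta+2/n)/\rho=0.03\zeta+o(1)$.

*Case 2: $i\in I(X)$.* Condition on $X$, the preprocessor's coins and $S\setminus I(X)$. Run the preprocessor on the classifier built from $S\setminus I(X)$. By (10), its queries and its output lie in the caps $C_{i'0}$ of at most $(q+1)(2d+3)$ indices $i'\in I(X)$. These indices are independent of $S\cap I(X)$, so with probability at least $1-\zeta/100$ none belongs to $S$. In that event the real run receives the same answers and returns the same output, and Case 2 does not occur.

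This proves (3) for large $d$. Lemma 1 gives overhead $\Omega(\rho/\mu^2)$, and (5) completes the proof. □

### A.3 Proof of Proposition 2

*Proof.* Restrict $\mathcal X$ to the support of $P=P_0$. Write $\ell=\mathsf{cost}$ and $b=B/\alpha$, and take all norms and inner products with respect to $P$. Let $\Gamma$ be the compact convex set of $\gamma:\mathcal X^2\to[0,\infty)$ such that

$$\sum_y\big(\gamma(x,y)+\gamma(y,x)\big)\le P(x)\ \text{ for all }x,\qquad\sum_{x,y}\gamma(x,y)\ell(x,y)\le b.$$

Each $\gamma\in\Gamma$ has total mass at most $1/2$.

**Step 1: a chain for each plan.** Given $\gamma\in\Gamma$, define

$$\omega(x,y)=\frac{\gamma(x,y)+\gamma(y,x)}{1+\ell(x,y)/b},\qquad\mathcal Lg(x)=\sum_y\frac{\omega(x,y)}{P(x)}\big(g(y)-g(x)\big).$$

Then $\sum_y\omega(x,y)\le P(x)$ and $\sum\omega\ell^2\le2b^2$. Let $k_s(x,z)$ be the symmetric kernel of $e^{s\mathcal L}$ with respect to $P$. Let $\bar k$ be the kernel of $\mathcal A=\frac1t\int_0^te^{s\mathcal L}ds$, and put

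$$\tau_\gamma(x,y)=\|\bar k(x,\cdot)-\bar k(y,\cdot)\|_1.$$

The mutual information $\mathcal I(s)=\sum_{x,z}P(x)P(z)\,k_s(x,z)\ln k_s(x,z)$ is continuous and nonnegative, and $\mathcal I(0)=H$. For $s>0$,

$$-\mathcal I'(s)=\frac12\sum_{x,y}\omega(x,y)\sum_zP(z)\big(k_s(x,z)-k_s(y,z)\big)\ln\frac{k_s(x,z)}{k_s(y,z)},$$

where $z$ ranges over the communicating class of $x$ and $y$. The inner sum is a sum of two KL-divergences, so by Pinsker's inequality it is at least $\|k_s(x,\cdot)-k_s(y,\cdot)\|_1^2$. Integrating over $[0,t]$ and using Jensen's inequality gives $\frac12\sum\omega\tau_\gamma^2\le H/t$. By Cauchy–Schwarz,

$$\sum\gamma\,\tau_\gamma\le\Big(\sum\gamma\,(1+\ell/b)\Big)^{1/2}\Big(\frac12\sum\omega\tau_\gamma^2\Big)^{1/2}\le\sqrt{\frac{3H}{2t}}\le2\epsilon.\tag{11}$$

**Step 2: one chain for all plans.** The map $\gamma\mapsto\tau_\gamma$ is continuous. Hence the correspondence $\gamma\mapsto\arg\max_{\gamma'\in\Gamma}\sum\gamma'\tau_\gamma$ has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $\bar\gamma$. By (11),

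$$\sum\gamma'\tau_{\bar\gamma}\le2\epsilon\quad\text{for every }\gamma'\in\Gamma.$$

From now on, $\omega$, $\mathcal L$ and $\mathcal A$ are those of $\bar\gamma$. They do not depend on $f$ or $f^*$.

Let $Q$ be as in the statement. For a metric cost, the optimal transport cost depends only on the difference of the two measures. So there is a coupling $\gamma'$ of $f^*_-P$ and $f^*_+P$ with cost at most $b$. It lies in $\Gamma$ because $|f^*|\le1$. Since $\mathcal Af^*=\sum_{x,y}\gamma'(x,y)\big(\bar k(y,\cdot)-\bar k(x,\cdot)\big)$, we have $\|\mathcal Af^*\|_1\le2\epsilon$. Therefore

$$\|\mathcal Af\|_1\le2\epsilon+\|f-f^*\|_1.\tag{12}$$

**Step 3: the output distribution.** Put $u=\int_0^t(1-s/t)\,e^{s\mathcal L}f\,ds$. Then $|u|\le t/2$, and integration by parts gives $-\mathcal Lu=f-\mathcal Af$. In particular,

$$\frac12\sum\omega(x,y)\big(u(x)-u(y)\big)^2=\langle u,f-\mathcal Af\rangle\le t.\tag{13}$$

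The estimate $\hat u(x)$ has mean $u(x)$, absolute value at most $t/2$, and variance at most $t/4$. Let $r_j=1+\alpha jf/t\ge1/2$. The probability in line 3 of Algorithm 1 is at most $\alpha/r_j\le1$, and each round makes at most $2t+1$ queries.

Let $m(x,y)=\mathbb E(\hat u(y)-\hat u(x))_+$, so that $m(x,y)-m(y,x)=u(y)-u(x)$. Applied to the measure $r_jP$, round $j$ sends mass $\frac\alpha t\omega(x,y)m(x,y)$ from $x$ to $y$. The resulting density is

$$r_j-\frac\alpha t\mathcal Lu=r_{j+1}-\frac\alpha t\mathcal Af.\tag{14}$$

Let $\tilde r_j$ be the true density after $j$ rounds, so $\tilde r_0=r_0=1$. Markov kernels contract $L^1$, so (14) gives $\|\tilde r_t-(1+\alpha f)\|_1\le\alpha\|\mathcal Af\|_1$. With (12) and the triangle inequality, this proves the total variation bound.

**Step 4: the cost.** The right side of (14) is at most $(1+1/t)\,r_{j+1}$. Markov kernels preserve order, so $\tilde r_j\le(1+1/t)^jr_j\le e\,r_j$. By the triangle inequality, the expected cost is at most $e\alpha\sum\omega\,\ell\,m$.

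We have $m(x,y)^2+m(y,x)^2\le(u(x)-u(y))^2+t/2$. Together with (13) and $\sum\omega\le1$, this gives $\sum\omega m^2\le5t/4$. By Cauchy–Schwarz, the expected cost is at most

$$e\alpha\sqrt{2b^2}\sqrt{5t/4}\le5B\sqrt t.\qquad\square$$

### A.4 Proof of Corollary 1

*Proof.* The lower bound is Proposition 1. For the upper bound, apply Proposition 2 with $\alpha=1/2$, $\epsilon=0.04$ and $f=0.8(2h-1)$. If $h$ is $B$-repairable, (1) gives $Q_h=(1+f^*/2)P_0$ with $|f-f^*|\le0.06$. The output is thus within $0.05$ of $Q_h$ in total variation, and is accepted with probability at least $0.65\ge p_0+0.1$. Finally, $H\le d\ln2$, so $t=O(d)$. □

### A.5 Proof of Proposition 3

*Proof.* **The instance.** For an integer $k$, put $m=4^k$ and $\epsilon=2^{-k}$. Take the largest $k$ with $12\big((m+1)^k+2\big)/\epsilon\le d$, so $k=\Theta(\sqrt{\log d})$. Consider the polynomial functions $u:\mathbb F_2^m\to\mathbb F_2$ of degree at most $k$. There are at most $2^{(m+1)^k}$ of them. Let $\mathrm{wt}(u)$ be the fraction of points where $u=1$. By the minimum distance of Reed–Muller codes, $\mathrm{wt}(u)\ge\epsilon$ for $u\ne0$.

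Choose $d$ independent uniform points of $\mathbb F_2^m$. By the Chernoff bound, a given $u\ne0$ equals 1 at between $\frac12d\,\mathrm{wt}(u)$ and $\frac32d\,\mathrm{wt}(u)$ of them, except with probability $2e^{-d\epsilon/12}$. By a union bound, some choice works for all $u$. Identify each polynomial with its values at these points. This defines $\mathcal X$, and

$$\tfrac12d\,\mathrm{wt}(u+v)\le\mathsf{cost}(u,v)\le\tfrac32d\,\mathrm{wt}(u+v).$$

For independent standard Gaussians $w_z$, let

$$\phi(u)=2^{-m/2}\sum_{z\in\mathbb F_2^m}w_z(-1)^{u(z)},\qquad h(u)=\mathbb 1[\phi(u)>0].$$

Then $\mathbb E\,\phi(u)\phi(v)=1-2\,\mathrm{wt}(u+v)$. Since $\phi(u+1)=-\phi(u)$, we have $p_0=1/2$ almost surely.

**Step 1: the optimal cost is small.** Let $A$ be the indicator of a uniformly random affine subspace of codimension $k$. It has degree $k$ and weight $\epsilon$. Let $\varphi_\varrho$ be the standard bivariate normal density with correlation $\varrho=1-2\epsilon$, and put

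$$G(s,t)=\frac{\varphi_0(s,t)}{\varphi_\varrho(s,t)}\,\mathbb 1[-k<s<0<t<k].$$

On its support, $G\le\exp\big((t-\varrho s)^2/(2(1-\varrho^2))\big)\le e^{k^2/\epsilon}$. Give the pair $(u,u+A)$ mass $P_0(u)\Pr(A)\,G(\phi(u),\phi(u+A))$. Let $r_-$ and $r_+$ be the densities of the two marginals with respect to $P_0$.

Given $\phi(u)$, the mean of $r_-(u)=\mathbb E_A\,G(\phi(u),\phi(u+A))$ is

$$\mathbb 1[-k<\phi(u)<0]\cdot\Pr\big(0<N(0,1)<k\big).$$

For independent copies $A$ and $A'$, the $2k$ defining linear forms are linearly independent except with probability $2^{2k-m}$. When they are, $\mathrm{wt}(A+A')=2\epsilon(1-\epsilon)$. Then $\phi(u+A)$ and $\phi(u+A')$ have correlation $\varrho^2$, so they are independent given $\phi(u)$. The conditional variance of $r_-(u)$ is thus at most $2^{2k-m}e^{2k^2/\epsilon}\le\epsilon^2$ for large $k$.

It follows that $\mathbb E\|r_--(1-h)/2\|_1=O(\epsilon+e^{-k^2/2})=O(\epsilon)$. By symmetry, $\mathbb E\|r_+-h/2\|_1=O(\epsilon)$. If $g:\mathcal X\to[0,1]$ is 1-Lipschitz for $\mathrm{wt}$, then

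$$|\mathrm{Cov}(g,h)|\le\epsilon\|r_-\|_1+\|r_--(1-h)/2\|_1+\|r_+-h/2\|_1.$$

By (2) and Markov's inequality, $h$ is $B$-repairable with probability at least $1/2$, for some $B=O(d\epsilon)$.

**Step 2: counting polynomials in few variables.** Put

$$r=\lceil3\log_2q\rceil,\qquad j=\Big\lfloor\frac{k}{4\log_2(r+1)}\Big\rfloor,\qquad a=2^{j-3}\epsilon.$$

It suffices to prove overhead $\Omega(2^j)$. If $j<3$, this follows from Lemma 1 with $\eta=d\epsilon/2$, since no move is cheaper than that. So assume $j\ge3$. Then $a\ge\epsilon\ge1/q$.

Let $\mathcal U$ be the set of polynomials on $\mathbb F_2^r$ with degree at most $k$ and weight at most $2a$. For $u\in\mathcal U$ and independent uniform $y_1,\dots,y_{k-j}$, the derivative

$$y\mapsto\sum_{I\subseteq[k-j]}u\Big(y+\sum_{i\in I}y_i\Big)$$

has degree at most $j$. At each $y$, it equals $u(y)$ with probability at least $1-2^{k-j}\cdot2a=3/4$. By Hoeffding's inequality and a union bound over $y$, the polynomial $u$ is the pointwise majority of some $8r+1$ such derivatives. Hence

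$$\log_2|\mathcal U|\le(8r+1)(r+1)^j\le8\cdot2^{k/2},\qquad\text{while}\qquad 1/a\ge2^{3k/4}.\tag{15}$$

**Step 3: queries gain little.** Let queries reveal $\phi$, and add $X$ and $\widetilde X$ to the queries. Condition on $X$ and the preprocessor's coins, and absorb the signs $(-1)^{X(z)}$ into $w$. Each query is a linear measurement of $w$.

Apply Gram–Schmidt to these measurements. This gives orthonormal vectors $v_1,\dots,v_{q+2}$ and independent standard Gaussians $\xi_i=\langle w,v_i\rangle$, where $v_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. For a redundant query, take $v_i=0$ and a fresh $\xi_i$.

Let $U=X+\widetilde X$, viewed as a 0–1 vector indexed by $\mathbb F_2^m$, and put $\beta_i=2^{-m/2}\langle v_i,U\rangle$. Since $U$ lies in the span of the measurements,

$$\phi(\widetilde X)-\phi(X)=-2\sum_i\xi_i\beta_i,\qquad\sum_i\beta_i^2=\mathrm{wt}(U).$$

Now draw an independent, uniformly random affine map $\Lambda:\mathbb F_2^r\to\mathbb F_2^m$. For $u:\mathbb F_2^r\to\{0,1\}$, define

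$$\beta_i(u)=2^{m/2-r}\sum_yv_i(\Lambda y)\,u(y).$$

The points $\Lambda y$ are uniform and pairwise independent. Given the run, $\beta_i(U\circ\Lambda)$ and $\mathrm{wt}(U\circ\Lambda)$ are therefore unbiased estimates of $\beta_i$ and $\mathrm{wt}(U)$, each with variance at most $2^{-r}\le q^{-3}$. So, with probability $1-o(1)$,

$$\sum_i\big(\beta_i(U\circ\Lambda)-\beta_i\big)^2\le q^{-3/2},\qquad|\mathrm{wt}(U\circ\Lambda)-\mathrm{wt}(U)|\le a,\qquad\sum_i\xi_i^2\le2q.$$

Put $s=\zeta/8$. Suppose these three bounds hold, $\mathrm{wt}(U)\le a$, and $\phi(\widetilde X)-\phi(X)\ge s$. Then $u=U\circ\Lambda$ belongs to $\mathcal U$ and, for large $d$, satisfies

$$-\sum_i\xi_i\beta_i(u)\ge s/3,\qquad\sum_i\beta_i(u)^2\le4a.\tag{16}$$

For fixed $\Lambda$ and $u$, the coefficient $\beta_i(u)$ is determined by $\xi_1,\dots,\xi_{i-1}$. Hence

$$\mathbb E\exp\Big(-\lambda\sum_i\xi_i\beta_i(u)-\frac{\lambda^2}2\sum_i\beta_i(u)^2\Big)=1.$$

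With $\lambda=s/(12a)$, Markov's inequality bounds the probability of (16) by $\exp(-s^2/(72a))$. By (15), the probability that (16) holds for some $u\in\mathcal U$ is $o(1)$.

Finally, take $\eta=da/2$. The event in (3) implies $\mathrm{wt}(U)\le a$. It also implies that either $-s<\phi(X)\le0$ or $\phi(\widetilde X)-\phi(X)\ge s$. Its probability is thus at most $0.4s+o(1)\le\zeta/8$. Lemma 1 gives overhead $\Omega(a/\epsilon)=\Omega(2^j)$. □
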